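# Error lower bounds for sequential beta imputation in a multistate current status model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Chae, Pati and Bandyopadhyay (2025) fit a Bayesian model to clustered multistate current status data by imputing Dirichlet time increments with two successive truncated beta draws. With four or more states, these draws do not have the required conditional law. We prove that the resulting error persists as the sample grows. We assume bounded log inspection times, Gaussian mixture errors with as many components as the sampler uses, and a random walk update whose step size vanishes and whose run is long enough to move. Then, for every design and almost every Dirichlet parameter, the draws fail to concentrate at the truth. The error can be essentially maximal. With four states, all other parameters known, and the prior restricted to a box, sufficiently late inspection drives the first Dirichlet parameter to the edge of the box, whatever its true value. A state occupation probability can then be wrong by an amount arbitrarily close to one. The exact posterior is consistent in the same example if the inspection times have a density, and changing one beta draw makes it the stationary law.

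**Keywords:** Current status data; data augmentation; Dirichlet distribution; inconsistency; state occupation probability.

## 1 Introduction

In a cross-sectional study of a progressive disease, each unit is inspected once and its transition times are never seen. Das et al. (2025) model such data for periodontal disease. The time to tooth loss follows a monotone single index model with spatial random effects, and a Dirichlet vector with parameter $\alpha$ divides that time among the earlier states. All inference is obtained from a Gibbs sampler that imputes these vectors. Their simulations assess the index and the link, but not $\alpha$, on which the occupation and transition probabilities of the earlier states depend.

The imputation step, in Section C.7 of their Supplement, truncates two beta variables one after the other. It is classical that sequential truncation produces a proposal that must be reweighted, as in the Geweke–Hajivassiliou–Keane simulator (Hajivassiliou et al., 1996). The weight is absent here. Errors of this general kind can be detected by the tests of Geweke (2004), and Jiao and van Dyk (2015) corrected errors in samplers for the multinomial probit model.

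An inexact update need not be statistically harmful. Rudolf and Schweizer (2018) bound the effect of a small perturbation of a Markov kernel, and Liu et al. (2014) give conditions under which imputation from incompatible conditionals remains consistent. These results give no lower bounds. We are not aware of an earlier analysis of the present sampler.

We determine how much is lost. *First*, under the assumptions of Section 2, the complete sampler is inconsistent for every design and almost every $\alpha$. *Second*, if state 0 is rare enough relative to state 1, the sampler is expelled from any prescribed compact set of values of $\alpha$, unless its imputation means or scales become extreme. This requires no model for the data. *Third*, when only $\alpha$ is unknown and is restricted to a large box, the asymptotic error in an occupation probability can be arbitrarily close to one. *Finally*, a valid update is available at the same cost.

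Section 2 describes the model and the sampler. Section 3 states the lower bounds, and Section 4 concludes. All proofs are in the Supplement.

## 2 Statistical methodology

### 2.1 Model and likelihood

There are $n$ independent and identically distributed subjects, each with an even number $m$ of teeth. Put $N=mn$. The states are $0,\ldots,K$, and **$K\ge3$ throughout**. The time to the absorbing state satisfies
$$
\log T_{ij}=g(x_{ij}^\top\beta)+(Zb_i)_j+\epsilon_{ij},\qquad b_i\sim\mathcal N(0,\Sigma_b),\qquad \epsilon_{ij}\sim\sum_{h=1}^H\omega_h\,\mathcal N(\phi_h,s_h^2).
$$
Here $\|\beta\|=1$, and $g$ is continuous and nondecreasing with $g(-1)=0$. The zero–one matrix $Z$ assigns each of the $m/2$ random effects to two teeth. We write $z_{ij}$ for the mixture label of $\epsilon_{ij}$.

Each tooth also has an independent vector $R\sim\mathrm{Dir}(\alpha_1,\ldots,\alpha_K)$. Dropping the tooth subscripts, let
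$$
V_k=R_1+\cdots+R_k,\qquad V_0=0,\qquad V_{K+1}=\infty,\qquad r=C/T,
$$
where $C$ is the inspection time. The observed state is $S=k$ when $V_k\le r<V_{k+1}$. In particular, the probability of occupying state 0 at time $u$ is $p_0(u)=P(TV_1>u)$.

A *design* is a law for a subject's covariates and inspection times, independent of the latent variables. We require $\|x_{ij}\|\le1$ and bounded $|\log C_{ij}|$.

Write $\theta=(\alpha,\zeta)$ with $\zeta=(g,\beta,\Sigma_b,\omega,\phi,s)$. The true value $\theta^0$ has positive definite $\Sigma_b$ and $H$ distinct components with positive weights and variances. The sampler uses the same $H$ as its Dirichlet process truncation level, and $H=1$ gives Gaussian errors. The distance $d(\theta,\theta^0)$ is uniform in $g$, Euclidean in the other coordinates, and minimized over relabelings of the components.

### 2.2 Posterior computation

Put $a_k=\alpha_1+\cdots+\alpha_k$ and $A=a_K$. Given $r$ and $S=k$, the *sequential step* of Das et al. (2025) is as follows.

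- If $k=0$, draw $V_1\sim\mathrm{Beta}(a_1,A-a_1)$ truncated to $(r,1)$.
- If $1\le k\le K-1$, draw $V_k\sim\mathrm{Beta}(a_k,A-a_k)$ truncated to $(0,r)$.
- If $1\le k\le K-2$, next draw $U\sim\mathrm{Beta}(\alpha_{k+1},A-a_{k+1})$ truncated to $((r-V_k)/(1-V_k),1)$. Set $V_{k+1}=V_k+(1-V_k)U$.

The pieces that remain are divided by independent untruncated Dirichlet vectors with the corresponding parameters. For $k=K$, all of $R$ is drawn from $\mathrm{Dir}(\alpha)$. We call $1,\ldots,K-2$ the *middle states*.

**Proposition 1.** *The sequential step is exact in states $0$, $K-1$ and $K$. In a middle state, for every $\alpha$ and $r\in(0,1)$, it makes $V_k$ strictly stochastically smaller than the correct conditional law does. The correct law is invariant if the first draw in a middle state is replaced by*
$$
V_k=V_{k+1}^{\rm old}\,W,\qquad W\sim\mathrm{Beta}(a_k,\alpha_{k+1})\ \text{truncated to }(0,r/V_{k+1}^{\rm old}).\tag{2.1}
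$$

For example, take $\alpha=(3,4,2)$, the value in the simulations of Das et al. In state 1, as $r\to1$, the correct law of $V_1$ tends to $\mathrm{Beta}(3,4)$. The law actually drawn tends to $\mathrm{Beta}(3,6)$.

A sweep of the **full sampler** follows the cyclic order of their Supplement:

1. Draw every $R_{ij}$ by the sequential step.
2. Update $\alpha$ by a Metropolis step for its conditional law under independent gamma priors, with proposal $\mathcal N(\alpha,\tau_n^2I)$.
3. Update $\beta$ and $g$. Then draw $b$, $\Sigma_b$, $z$ and the mixture parameters from their conjugate conditionals.
4. Draw each $\log T_{ij}$ from $\mathcal N(\mu_{ij},\sigma_{ij}^2)$, truncated to agree with $R_{ij}$ and $S_{ij}$. Here $\mu_{ij}=g(x_{ij}^\top\beta)+(Zb_i)_j+\phi_{z_{ij}}$ and $\sigma_{ij}=s_{z_{ij}}$.

Our lower bounds do not depend on how $\beta$ and $g$ are updated.

The **oracle sampler** fixes $\zeta=\zeta^0$. It also restricts the prior of $\alpha$ to a box $[\delta,1/\delta]^K$ containing $\alpha^0$ in its interior. Its initial values of $\log T_{ij}$ must have uniformly bounded second moments. The full sampler may start anywhere compatible with the data, including from a stationary law if one exists.

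A *run* has $M_n$ sweeps, where the deterministic sequences $\tau_n$ and $M_n$ satisfy
$$
\tau_n\to0,\qquad n\tau_n\to\infty,\qquad M_n\tau_n\to\infty.\tag{2.2}
$$
This includes the usual scale $\tau_n\asymp n^{-1/2}$ with any $M_n\gg\sqrt n$.

Let $\theta^{(t)}$ be the value after sweep $t$, and let $\mathbf t$ be independent and uniform on $\{1,\ldots,M_n\}$. Thus $\theta^{(\mathbf t)}$ is a draw from the reported posterior. Probabilities include the data, the run and $\mathbf t$.

### 2.3 Consistency of the exact posterior

The following routine result separates the algorithm from the model.

**Proposition 2.** *Suppose that a subject's vector of inspection times has a density given the covariates.*

*(a) In the oracle setting, the exact posterior is consistent at every $\alpha^0$ in the box.*

*(b) Suppose also that the support of $x_{i1}$ is the unit ball. Use the priors of Das et al., with the hard monotonicity constraint and fixed numbers of knots and mixture components. Then the exact posterior is consistent in $d$ at prior-almost every $\theta^0$.*

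## 3 Lower bounds

### 3.1 Inconsistency under every design

**Theorem 1.** *Fix a design and $\zeta^0$. There is a relatively closed set $\mathcal Z\subset(0,\infty)^K$ of Lebesgue measure zero with the following property. If $\alpha^0\notin\mathcal Z$, then for every run of either sampler there is an $\varepsilon>0$ such that*
$$
\liminf_{n\to\infty}P\{d(\theta^{(\mathbf t)},\theta^0)>\varepsilon\}\ge\varepsilon .
$$
*If $H=1$ and the true $\Sigma_b^{-1}$ has nonpositive off-diagonal entries, then $\mathcal Z$ contains no point with $\alpha_2,\ldots,\alpha_{K-1}\ge1$.*

The last assertion covers $\alpha^0=(3,4,2)$ with Gaussian errors and the conditionally autoregressive covariance of Das et al. Under the conditions of Proposition 2(b), prior-almost every truth has a consistent posterior and an inconsistent sampler.

### 3.2 A barrier determined by the state frequencies

Let $N_k$ be the number of teeth in state $k$. We measure the size of the inputs to step 4 of sweep $t$ by
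$$
B_t=\max_{k:N_k>0}\frac1{N_k}\sum_{S_{ij}=k}\bigl(1+|\mu_{ij}-\log C_{ij}|+\sigma_{ij}+\sigma_{ij}^{-1}\bigr).
$$

**Theorem 2.** *For every compact $\mathcal K\subset(0,\infty)^K$ there is a constant $C_{\mathcal K}$ with the following property. Let the data have any law for which $N_k/N\to q_k$ in probability. Suppose that $B\ge3$ and*
$$
q_1>C_{\mathcal K}\,q_0\log B.\tag{3.1}
$$
*Then every run of the full sampler satisfies:*

*(a) The probability that $\alpha^{(t)}\in\mathcal K$ and $B_t\le B$ throughout the run tends to zero.*

*(b) If $P(B_{\mathbf t}\le B)\to1$, then $\alpha^{(\mathbf t)}$ does not converge in probability to an interior point of $\mathcal K$.*

This theorem allows arbitrary updates in step 3. It therefore also covers overfitted or misspecified error mixtures.

Correctly specified data can satisfy (3.1). Given a design, its *delay by $\lambda$* multiplies every inspection time by $e^\lambda$. We always fix $\lambda$ before letting $n\to\infty$.

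**Corollary 1.** *Fix $\theta^0$, a design and $\varepsilon\in(0,1)$. For every sufficiently large delay $\lambda$, Theorem 2 applies with $B=\exp(\lambda^{\alpha_2^0/2})$ and a compact set whose interior contains*
$$
\{\alpha:\ d_{\rm TV}(\mathrm{Dir}(\alpha),\mathrm{Dir}(\alpha^0))\le1-\varepsilon\}.
$$

Hence, unless $B_t$ exceeds this large bound, any limit of the sampler gives a law for the increments that is almost singular to the true one.

### 3.3 Estimation of state occupation probabilities

For the oracle sampler we can identify where the draws go, with no condition on $B_t$.

**Theorem 3.** *Let $K=3$. Fix $\theta^0$, a design and the box $[\delta,1/\delta]^3$. For every sufficiently large delay and every run of the oracle sampler,*
$$
\alpha_1^{(\mathbf t)}\longrightarrow\delta\quad\text{in probability}.
$$
*For any tooth, covariate value and time $u>0$, the average $\widehat p_0(u)$ of $p_0(u)$ over the draws satisfies*
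$$
\widehat p_0(u)\le\frac{2\delta\,E(T)}{\alpha_3^0\,u}+o_P(1).
$$

The true $p_0(u)$ tends to one as $u\downarrow0$. Given any $\theta^0$ and $\varepsilon>0$, we can therefore choose $u$, then $\delta$, then $\lambda$, so that
$$
P\{p_0(u)-\widehat p_0(u)>1-\varepsilon\}\to1.
$$
If the inspection times have a density, the error of the exact posterior mean tends to zero in the same example, by Proposition 2(a). No larger improvement is possible for the estimate of a probability.

The mechanism is a loss of balance. A tooth seen in state 1 late in its life is evidence that it entered that state late, and so favors a larger $\alpha_1$. In drawing $V_1$, the sequential step uses only the fact that the tooth has left state 0. Every tooth in state 1 then pushes $\alpha_1$ downward.

## 4 Conclusions

Under the assumptions above, neither more subjects nor longer runs remove the error of the sequential step. Replacing its first draw by (2.1) makes that step valid, and still uses two truncated beta draws per tooth.

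Our results concern the algorithm as printed. We have not examined the accompanying software or reanalyzed the periodontal data, in which $K=3$ and 19% of the teeth are in the affected state. The extreme errors in Corollary 1 and Theorem 3 arise when few teeth survive to inspection. They may require very large samples, and they do not quantify the error in that study. We also leave open whether the exceptional set in Theorem 1 is always empty.

# Supplementary Materials

We study the sampler through its mean imputed score, as in the theory of stochastic EM (Nielsen, 2000).

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they are uniform over $\alpha$ in a compact set. The letter $X$ denotes a nonnegative variable, also changing, with $P(X>s)\le Ce^{-cs}$ conditionally on everything before the draw under discussion.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

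Under $\mathrm{Dir}(\alpha)$, the proportions within blocks of coordinates are independent Dirichlet vectors, independent of the block totals. This proves exactness in states $0$, $K-1$ and $K$.

In a middle state, $V_k$ and $U=R_{k+1}/(1-V_k)$ are independent before conditioning. The correct conditional density of $V_k$ is therefore proportional to the density drawn, multiplied by
$$
P\{U>(r-v)/(1-v)\},\qquad 0<v<r.
$$
This weight is strictly increasing in $v$, which gives the strict ordering.

Before conditioning, $V_k/V_{k+1}\sim\mathrm{Beta}(a_k,\alpha_{k+1})$ is independent of $V_{k+1}$. Thus (2.1) draws from the correct conditional law of $V_k$ given $V_{k+1}$. The existing second draw is from the correct conditional law of $V_{k+1}$ given $V_k$. Both preserve the target. ∎

### A.2 Proof of Proposition 2

Condition on the covariates. The joint distribution function of $(\log T_{ij})_j$ is real analytic, as is the distribution function of each $\log T_{ij}+\log V_k$, because these laws have a nondegenerate Gaussian convolution factor. The observed law determines these functions on sets of positive measure, and hence everywhere.

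Dividing characteristic functions near zero determines all moments of $\log V_k$. These determine its law, since it has exponential tails. Hence $\alpha$ is identified.

In the oracle setting, the probabilities of the state patterns are continuous and bounded away from zero. The average log likelihood therefore converges uniformly on the box to a continuous function with unique maximum $\alpha^0$. The prior has full support, so (a) follows.

For (b), $g$ is strictly increasing prior-almost surely. The mean of $\log T_{i1}$ identifies $g(x^\top\beta)$ on the ball up to a constant. Its unique maximizer is $\beta$, and $g(-1)=0$ then identifies $g$. The off-diagonal covariances of $(\log T_{ij})_j$ identify $\Sigma_b$, since each effect appears twice; this is Proposition 1 of Das et al. Deconvolution identifies the error law, which determines its finite normal mixture representation up to labels (Teicher, 1963).

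Doob's (1949) theorem states that the posterior in an identifiable, measurably parametrized model for independent and identically distributed observations on standard Borel spaces is consistent prior-almost everywhere. This proves (b). ∎

## B Preliminary results

### B.1 The individual draws

**Lemma B.1.** *Let $V\sim\mathrm{Beta}(a,b)$ be truncated to $(0,t)$ or $(t,1)$, with $(a,b)$ in a compact subset of $(0,\infty)^2$. Let $Y$ be $(\log V,\log(1-V))$ minus $(\log t,0)$ in the first case, or minus $(0,\log(1-t))$ in the second. The following hold uniformly in $t$.*

*(a) $|Y|$ has exponential tails.*

*(b) The density ratio for a parameter change $\Delta$ extends holomorphically to a fixed complex ball about zero. Its supremum modulus on that ball has bounded second moment.*

*(c) A small real change $\Delta$ changes the law by $O(|\Delta|)$ in total variation.*

*Proof.* By symmetry, consider $(0,t)$. If $t\le1/2$, the density of $V/t$ is at most $Cv^{a-1}$, and $\log(1-V)$ is bounded. If $t>1/2$, the density of $V$ is at most $C$ times the untruncated density. This proves (a).

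The density ratio is $e^{\Delta\cdot Y}/Ee^{\Delta\cdot Y}$. By (a), its denominator is within $1/2$ of one on a fixed small ball. Parts (b) and (c) follow. ∎

The sequential step is a finite succession of such draws, with parameters linear in $\alpha$. Thus (b) and (c) hold for the whole step, uniformly in $r$.

Consider a state $k<K$. If $k\ge1$, the variable $V_k$ is stochastically smaller than its untruncated version. The variable $U$, and $V_1$ in state 0, are stochastically larger than theirs. Also $V_{k+1}\ge U$ in a middle state. Together with Lemma B.1(a), this gives
$$
\begin{gathered}
|\log V_{k+1}|+|\log(1-V_k)|\le X,\qquad |\log R_1|\le|\log r|+X,\\
|\log R_K|\le|\log(1-r)|+X,\qquad \max_l|\log R_l|\le|\log r|+|\log(1-r)|+X.
\end{gathered}\tag{B.1}
$$

In step 4, write $D=\log T-\log C$ for the new value, so that the new ratio is $r'=e^{-D}$. For $k<K$, the variable $D$ is $\mathcal N(\nu,\sigma^2)$ truncated to $(-\log V_{k+1},-\log V_k]$, where $\nu=\mu-\log C$. For $k=K$ the interval is $(-\infty,0]$.

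**Lemma B.2.** *Let $\bar D$ be the point nearest to $\nu$ in the closure of the interval. Then $|D-\bar D|$ is stochastically at most $|\mathcal N(0,\sigma^2)|$. For $k<K$ and $\Lambda=1+\sigma^{-1}+|\nu|\sigma^{-2}$,*
$$
|\log r'|\le|\nu|+|\log V_{k+1}|+\sigma X,\qquad |\log(1-r')|\le\log\Lambda+|\log(1-V_k)|+X.\tag{B.2}
$$
*The tail constants in (B.2) are absolute.*

*Proof.* On either side of $\bar D$, the density of $|D-\bar D|$ is a nonincreasing multiple of the half-normal density. This proves the first assertion and the first bound.

Put $d_0=\min(-\log V_k,1/\Lambda)$. Lowering the left endpoint of the interval to zero makes $D$ stochastically smaller. On $(0,d_0)$, the normal log density varies by at most $3/2$. Hence $P(D\le sd_0)\le Cs$ for $0<s\le1$. Now use $1-e^{-D}\ge\min(D,1)/2$ and $-\log V_k\ge1-V_k$. ∎

Define the mean imputed score in state $k$ by
$$
G^k(\alpha,r)=E_{\rm seq}(\log R\mid S=k,r)-E_\alpha\log R\in\mathbb R^K,
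$$
where $E_\alpha$ refers to the untruncated Dirichlet law. Note that $G^K=0$, and that $G_l^k\le-E_\alpha\log R_l$ for all $k,l$.

**Lemma B.3.** *For $1\le k\le K-1$,*
$$
G_1^k(\alpha,r)=E_\alpha(\log V_k\mid V_k\le r)-E_\alpha\log V_k<0.\tag{B.3}
$$
*Moreover, uniformly in $r$,*
$$
G_1^0-G_2^0\le C\{1+|\log(1-r)|\},\qquad G_1^1-G_2^1\le-c,\qquad G_1^k-G_2^k=0\quad(k\ge2).\tag{B.4}
$$

*Proof.* In a state $k\ge1$, the ratio $R_1/V_k$ has its untruncated law. If $k\ge2$, so does $R_1/R_2$. This gives (B.3) and the last part of (B.4). The first part follows from (B.1).

In state 1, $R_1/R_2=V_1/\{(1-V_1)U\}$. Therefore
$$
G_1^1-G_2^1=\{E_\alpha(\operatorname{logit}V_1\mid V_1\le r)-E_\alpha\operatorname{logit}V_1\}+\{E_\alpha\log U-E_{\rm seq}\log U\}.
$$
Both terms are nonpositive. As $r\to1$, the drawn $U$ tends to one in probability and $\log U$ is uniformly integrable, uniformly on compact sets of $\alpha$. Thus the second term is at most $\tfrac12E_\alpha\log U\le-c$ for $r\ge1-\eta$, if $\eta$ is small. For $r\le1-\eta$, the first term is at most its value at $1-\eta$, which is negative and continuous in $\alpha$. ∎

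### B.2 The chain for one subject

Fix the parameter $(\alpha,\zeta^0)$ and one subject's observations. Put $y_j=\log T_j-g^0(x_j^\top\beta^0)$. Drawing $R$, $b$, $z'$ and $y'$ in turn defines a Markov kernel $P_\alpha$ on the pairs $(y,z)$ compatible with the observations. Define
$$
\mathcal E(b,y,z)=\frac12b^\top\Sigma_b^{-1}b+\sum_j\frac{\{y_j-(Zb)_j-\phi_{z_j}\}^2}{2s_{z_j}^2},\qquad \mathcal E(y,z)=\min_b\mathcal E(b,y,z).
$$
Then $1+\mathcal E(y,z)\asymp1+|y|^2$.

**Lemma B.4.** *There are $\kappa<1$ and $C$, depending only on $\zeta^0$, such that*
$$
P_\alpha\mathcal E\le\kappa\mathcal E+C\Bigl\{1+\max_j\log^2C_j+\sum_{j:S_j<K}\sup_rE_{\rm seq}\log^2V_{S_j+1}\Bigr\}.\tag{B.5}
$$
*The chain has a unique stationary law $\Pi_\alpha$. For a fixed design there is $\kappa_1<1$ such that*
$$
|P_\alpha^tf(y,z)-\Pi_\alpha f|\le C\kappa_1^t(1+|y|)\quad\text{whenever }|f|\le1+|y|,\tag{B.6}
$$
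*uniformly over the observations and compact sets of $\alpha$.*

*Proof.* Let $I$ be the closed box of values of $y$ allowed by the new $R$. It contains the old $y$. Let $\bar y$ be the coordinatewise projection of $Zb+\phi_{z'}$ on $I$. Write $\bar{\mathcal E}=\mathcal E(b,\bar y,z')$, and let $\nabla_b,\nabla_y$ be the gradients of $\mathcal E$ at that point.

The Gaussian draw of $b$ has expected energy $\mathcal E(y,z)+m/4$. A label whose energy exceeds the smallest by $a$ has probability at most $Ce^{-a}$, so drawing $z'$ adds at most a constant in expectation. Finally, $\bar y$ minimizes $\mathcal E(b,\cdot,z')$ over $I$. These facts, and the bounded Hessian in $b$, give
$$
E\bar{\mathcal E}\le\mathcal E(y,z)+C,\qquad \mathcal E(\bar y,z')\le\bar{\mathcal E}-c|\nabla_b|^2.\tag{B.7}
$$

For every $y^\circ\in I$ we have $(y^\circ-\bar y)\cdot\nabla_y\ge0$. Euler's identity for quadratic forms then yields
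$$
2\bar{\mathcal E}\le b\cdot\nabla_b+(y^\circ-\phi_{z'})\cdot\nabla_y.\tag{B.8}
$$
Since $|b|+|\nabla_y|\le C\bar{\mathcal E}^{1/2}$, it follows that $\bar{\mathcal E}\le C(|\nabla_b|^2+|y^\circ|^2+1)$. By (B.7),
$$
\mathcal E(\bar y,z')\le(1-c)\bar{\mathcal E}+C(1+|y^\circ|^2).
$$
Choose $y_j^\circ$ to correspond to $r_j=V_{S_j+1}$ if $S_j<K$, and to $r_j=1$ otherwise. By Lemma B.2,
$$
\mathcal E(y',z')^{1/2}\le\mathcal E(\bar y,z')^{1/2}+C|y'-\bar y|,\qquad E(|y'-\bar y|^2\mid b,z',R)\le C.\tag{B.9}
$$
Squaring and applying Young's inequality proves (B.5).

We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose $PW\le\kappa W+C$ with $\kappa<1$, and $P(w,\cdot)$ dominates a positive multiple of a fixed probability measure on $\{W\le L\}$, for some $L>2C/(1-\kappa)$. Then $P$ has a unique stationary law and converges geometrically in the supremum norm weighted by $1+W$. The constants depend only on those in the hypotheses.

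Take $W=\mathcal E^{1/2}$. The drift condition follows from (B.5) and Jensen's inequality. For the minorization, the stochastic orderings before (B.1) show that, with probability at least $c$, every tooth in a state $k<K$ has $V_k\le1/3$ and $V_{k+1}>2/3$. If $y$ is bounded, then $b$ is bounded and all new labels equal 1 with probability at least $c$. On these events, the density of $y'$ is bounded below on the fixed box where $r_j'\in[1/3,2/3]$ for $S_j<K$ and $r_j'\in[1,2]$ for $S_j=K$. This proves (B.6). ∎

Define the population score
$$
G(\alpha)=E_{\theta^0}\Bigl[\frac1m\sum_{j=1}^m\int G^{S_j}(\alpha,r_j)\,d\Pi_\alpha\Bigr],
$$
where the outer expectation is over the subject's observations.

By (B.1), (B.2) and (B.5), $\log R$ has uniformly bounded second moments in stationarity. Lemma B.1(c) and (B.6) show that $\Pi_\alpha$ is continuous in total variation, uniformly over the observations. Hence $G$ is continuous.

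### B.3 Averaging over subjects

The move from $\alpha^{(t)}$ to $\alpha^{(t+1)}$ is governed by
$$
\widehat G_t=\frac1N\sum_{i,j}\log R_{ij}^{(t+1)}-E_{\alpha^{(t)}}\log R.
$$

**Lemma B.5.** *For the oracle sampler, $\widehat G_{\mathbf t}-G(\alpha^{(\mathbf t)})\to0$ in probability. The same holds for the full sampler along any subsequence on which $d(\theta^{(\mathbf t)},\theta^0)\to0$ in probability.*

*Proof.* A fixed shift of $\mathbf t$ changes its law by $O(1/M_n)$. The hypothesis therefore holds simultaneously at any fixed number of neighboring sweeps.

*Step 1: labels.* For the full sampler, we show that consecutive mixture draws $\vartheta$ and $\vartheta'$ approximate the true mixture parameter $\vartheta^0$ with the same labeling. Suppose instead that they approximate $\vartheta^0$ and a nontrivial permutation $\varsigma\vartheta^0$.

The conditional law of the concentration parameter is stochastically bounded by a fixed gamma law. The beta and normal–inverse-gamma updates then show that the empirical frequencies, means and variances of the residual clusters differ from those in $\vartheta'$ by $o_P(1)$.

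Let $\ell$ be the log likelihood of the residuals and their labels. It depends on the data only through these statistics. On the event under consideration, $N^{-1}\{\ell(\varsigma\vartheta)-\ell(\vartheta)\}$ therefore approaches the Kullback–Leibler divergence between the two labeled mixtures, which is positive.

However, the marginal residual densities under $\vartheta$ and $\varsigma\vartheta$ agree. Thus $\exp\{\ell(\varsigma\vartheta)-\ell(\vartheta)\}$ has conditional mean one under the label update. By Markov's inequality the event has vanishing probability. There are only finitely many permutations.

*Step 2: moments.* In the inverse-Wishart update, the $j$th diagonal entry of $\Sigma_b$ is at least $\sum_ib_{ij}^2$ divided by a chi-square variable with $n+O(1)$ degrees of freedom. Convergence of $\Sigma_b$ therefore implies $n^{-1}\sum_i|b_i|^2=O_P(1)$. For the oracle sampler, the same bound follows by iterating (B.5). By (B.1) and Lemma B.2, the empirical second moments of $y$ and $\log R$ are also $O_P(1)$.

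*Step 3: coupling.* Fix an integer $q$. At the end of sweep $\mathbf t-q$, start a reference chain for each subject at its current state, with parameter frozen at $(\alpha^{(\mathbf t-q)},\zeta^0)$. Couple each latent draw maximally with the actual draw, independently across subjects. Given the starting state, the reference chains are independent.

During these sweeps, the actual parameters differ from the frozen ones by $o_P(1)$. The draws of $b$ and $z$ are continuous in total variation in the parameters, uniformly over bounded inputs. The same holds for $R$ by Lemma B.1(c). It holds for $y$, when the truncation box meets a fixed bounded set, by the Gaussian tail bound in Lemma B.2. By Step 2 and (B.1), the inputs are bounded outside an arbitrarily small fraction of subjects. Thus the fraction of failed couplings is $o_P(1)$.

Replace $\log R$ by $\max(\log R,-L)$ coordinatewise. Its reference average has conditional variance $O(1/n)$. By (B.6), its conditional mean differs from the average of the subjects' stationary means by $O_P(\kappa_1^q)$. Those means are bounded and equicontinuous in $\alpha$, so they obey a uniform law of large numbers over the data.

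Let $n$, then $q$, then $L$ tend to infinity. The second moment bounds remove the truncation, and continuity of $G$ finishes the proof. ∎

### B.4 The Metropolis step

Away from its conditional mode, a random walk with small steps moves uphill; compare Christensen et al. (2005). We need the following form of this fact.

**Lemma B.6.** *Fix $c,L>0$. Let $\alpha$ range over a compact set, and let $v$ be a unit vector with $v\cdot\widehat G\le-c$. Assume one of the following:*

*(i) $\alpha$ is at distance at least $c$ from the boundary of the prior support.*

*(ii) The support is the box, $v$ is a signed coordinate vector, and $\alpha$ is at distance at least $c$ from the face toward which $-v$ points.*

*Then the expected increment of $v\cdot\alpha$ is at most $o(\tau_n)$, uniformly. If also $|\widehat G|\le L$, it is at most $-c'\tau_n$ for large $n$, with $c'>0$.*

*Proof.* Write the proposal as $\alpha+\tau_n\xi$. For small $\tau_n|\xi|$, the log acceptance ratio within the support is
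$$
N\tau_n\{\xi\cdot\widehat G+O(\tau_n|\xi|^2+|\xi|/N)\}.
$$
By (2.2), except with probability $o(1)$, a proposal is accepted exactly when it lies in the support and $\xi\cdot\widehat G>0$. Using this rule changes the expected increment by $o(\tau_n)$. Case (i) follows from
$$
E[\xi\,1\{\xi\cdot\widehat G>0\}]=\widehat G/(\sqrt{2\pi}\,|\widehat G|).
$$

In case (ii), reflect $\xi$ in $v^\perp$. If an accepted proposal has $0<v\cdot\xi\le c/\tau_n$, its reflection is also accepted, and their contributions cancel. The remaining positive contribution is $o(\tau_n)$.

If $|\widehat G|\le L$, consider proposals with $v\cdot\xi\in[-2,-1]$ whose other coordinates point toward the center of the box and have size at most $c/(2KL)$. They are accepted and their reflections are not. Their probability is bounded below. ∎

Let $f$ be bounded with bounded first and second derivatives. Telescoping over the run, Taylor's formula and $M_n\tau_n\to\infty$ give
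$$
E\bigl[\nabla f(\alpha^{(\mathbf t)})\cdot(\alpha^{(\mathbf t+1)}-\alpha^{(\mathbf t)})\bigr]=o(\tau_n).\tag{B.10}
$$
Each increment is at most $\tau_n|\xi|$, so an event of probability $o(1)$ contributes $o(\tau_n)$ to this expectation.

## C Proof of Theorem 1

Let $\Gamma(\alpha)$ be $G_1(\alpha)$ when the true parameter is $(\alpha,\zeta^0)$. Set $\mathcal Z=\{\Gamma=0\}$.

Suppose $\alpha^0\notin\mathcal Z$ and the conclusion fails. Then $\theta^{(\mathbf t)}\to\theta^0$ in probability along a subsequence, and Lemma B.5 gives $\widehat G_{\mathbf t}\to G(\alpha^0)\ne0$. Take $v=-G(\alpha^0)/|G(\alpha^0)|$, and take $f(\alpha)=v\cdot\alpha$ near $\alpha^0$. Lemma B.6(i) contradicts (B.10). It remains to prove the assertions about $\mathcal Z$.

**Step 1: $\Gamma$ is real analytic.** Fix $\alpha_*$, and work with the norm $\sup|f|/(1+|y|)$. Lemma B.1(b), Cauchy–Schwarz and (B.5) extend $P_\alpha$ to a bounded holomorphic family of operators on a complex neighborhood of $\alpha_*$. By the bound on $\log R_1$ in (B.1), the function
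$$
f_\alpha=m^{-1}\sum_jG_1^{S_j}(\alpha,r_j)
$$
is likewise holomorphic in this norm. The neighborhood and the bounds do not depend on the observations.

By (B.6), the operator $F=\sum_{t\ge0}(P_{\alpha_*}^t-\Pi_{\alpha_*})$ is bounded. Stationarity gives
$$
\Pi_\alpha-\Pi_{\alpha_*}=\Pi_\alpha(P_\alpha-P_{\alpha_*})F,
$$
an identity going back to Schweitzer (1968). Near $\alpha_*$, therefore,
$$
\Pi_\alpha f_\alpha=\Pi_{\alpha_*}\{I-(P_\alpha-P_{\alpha_*})F\}^{-1}f_\alpha.
$$
The Neumann series shows that this is holomorphic and uniformly bounded. So is the probability of each state pattern, which is an integral of Dirichlet densities. Summing over patterns and integrating over the design proves analyticity.

**Step 2: $\Gamma$ is not identically zero.** Take $\alpha=(1,J,1,\ldots,1)$ with $J\to\infty$. Constants in this step do not depend on $J$. Let $q_k$ be the expected fraction of teeth in state $k$. Then
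$$
q_0\le P(V_1>J^{-1/2})+\max_jP(T_j>cJ^{1/2})=O(J^{-3}).
$$
The variable $-\log V_{K-1}$ is exponential with rate $A-1\asymp J$, and the density of $\log T-\log C$ is bounded below on $(0,1)$. Hence $q_{K-1}\ge c/J$. By (B.3),
$$
G_1^{K-1}(\alpha,r)=\log r\le-(1-r).
$$

For this $\alpha$, the expression in braces in (B.5) is $O(\log^2J)$. In stationarity, therefore, $E\Lambda\le C\log J$. Also $1-V_{K-1}$ is stochastically at least a $\mathrm{Beta}(1,A-1)$ variable. By (B.2), a tooth in state $K-1$ has $1-r\ge c/(J\log J)$ with probability at least $1/2$.

Finally, $G_1^0\le-E_\alpha\log V_1\le C\log J$, and all other states contribute nonpositively. Thus, for large $J$,
$$
\Gamma(\alpha)\le CJ^{-3}\log J-\frac{c}{J^2\log J}<0.
$$
The zero set of a nonzero real analytic function on a connected open set is relatively closed and Lebesgue null.

**Step 3: Gaussian errors.** Assume the conditions in the last assertion of the theorem. We compare chains in the coordinatewise stochastic order (Kamae et al., 1977).

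In a middle state, the density of $V_{k+1}$ given $V_k=v$ is proportional to
$$
(w-v)^{\alpha_{k+1}-1}(1-w)^{A-a_{k+1}-1},\qquad r<w<1.
$$
This law increases stochastically with $r$. Since $\alpha_{k+1}\ge1$, it also increases with $v$ in the likelihood ratio order. The first truncated draw increases with $r$ in every state. Consequently, both endpoints of the interval for $y_j'$ increase stochastically with $y_j$.

The conditional law of $b$ has fixed covariance and mean
$$
(\Sigma_b^{-1}+2s_1^{-2}I)^{-1}s_1^{-2}Z^\top(y-\phi_1\mathbf 1).
$$
This mean increases with $y$, because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. A truncated normal law increases with its mean and with both endpoints. Hence $P_\alpha$ is monotone.

Let $\widetilde P_\alpha$ use the exact conditional law of $R$. The true conditional law $\widetilde\Pi_\alpha$ of $y$ is stationary for this kernel. Proposition 1 and the orderings above give $\widetilde P_\alpha(y,\cdot)\le_{\rm st}P_\alpha(y,\cdot)$. Iterating and using (B.6), we obtain $\widetilde\Pi_\alpha\le_{\rm st}\Pi_\alpha$.

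The function $f_\alpha$ is nonincreasing in $y$. Let $\widetilde f_\alpha$ be its counterpart for the exact draw. Then
$$
\Pi_\alpha f_\alpha\le\widetilde\Pi_\alpha f_\alpha\le\widetilde\Pi_\alpha\widetilde f_\alpha.
$$
By Proposition 1, the last inequality is strict when the subject has a tooth in a middle state, which happens with positive probability. The right side has expectation zero by the tower property. Thus $\Gamma(\alpha)<0$. ∎

## D Proofs of Theorem 2 and Corollary 1

### D.1 Proof of Theorem 2

Let $E_t=\{\alpha^{(t-1)},\alpha^{(t)}\in\mathcal K,\ B_t\le B\}$. This event is determined before step 4 of sweep $t$. Each $\Lambda$ is at most the cube of the corresponding summand in $B_t$. On $E_t$, Jensen's inequality therefore bounds the average of $\log\Lambda$ within each state by $3\log B$. By (B.1) and (B.2),
$$
E(1_{E_t}|\widehat G_t|)\le C(B).\tag{D.1}
$$

The draws in step 4 are conditionally independent. Applying (B.2) in state 0 gives, on $E_t$,
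$$
N^{-1}\sum_{S_{ij}=0}|\log(1-r_{ij})|\le Cq_0\log B+o_P(1).
$$
In the next sequential step, the variables $\log(R_1/R_2)$ are conditionally independent, and their variances are bounded by Lemma B.1(a). Put $v=(1,-1,0,\ldots,0)/\sqrt2$. By (B.4), on $E_t$ and uniformly in $t$,
$$
v\cdot\widehat G_t\le Cq_0\log B-cq_1+o_P(1).\tag{D.2}
$$
Here $c$ and $C$ depend only on $\mathcal K$. With $C_{\mathcal K}=C/c$, condition (3.1) makes the constant on the right negative.

Choose a smooth compactly supported $f$ equal to $v\cdot\alpha$ near $\mathcal K$. Let $F_t\subset E_t$ be the event that both bounds in (a) hold through sweep $t$. These events decrease, so
$$
\Bigl|\sum_{t=1}^{M_n}1_{F_t}\{f(\alpha^{(t+1)})-f(\alpha^{(t)})\}\Bigr|\le2\|f\|_\infty.
$$

Suppose $P(F_{M_n})\ge\eta>0$ along a subsequence. By (D.1), we can choose $L$ with $P(F_t,|\widehat G_t|\le L)\ge\eta/2$ for all $t\le M_n$. By (D.2) and Lemma B.6, every summand then has expectation at most $-c'\tau_n$ for large $n$. This contradicts $M_n\tau_n\to\infty$ and proves (a).

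If (b) failed, then $P(E_{\mathbf t})\to1$. The same drift bound would contradict (B.10). ∎

### D.2 Proof of Corollary 1

Under a delay $\lambda$, the true $D=\log T-\log C$ is a mixture of normals with means $-\lambda+O(1)$ and variances in a fixed compact subset of $(0,\infty)$. For large $\lambda$, conditionally on the covariates and inspection times,
$$
P(D>s\mid D>0)\le e^{-c\lambda s}\quad(s\ge0),\qquad P(D>1/\lambda\mid D>0)\ge c.\tag{D.3}
$$

Let $Q=q_0+\cdots+q_{K-1}$ be the expected fraction of surviving teeth. We have $\{S<k\}=\{D>-\log V_k\}$, and $1-V_k$ is beta with first parameter $\alpha_{k+1}^0+\cdots+\alpha_K^0$. Integrating (D.3) gives
$$
q_0+\cdots+q_{k-1}\asymp Q\,\lambda^{-(\alpha_{k+1}^0+\cdots+\alpha_K^0)},\qquad1\le k\le K-1.\tag{D.4}
$$
In particular, $q_0/q_1=O(\lambda^{-\alpha_2^0})$. For any fixed $\mathcal K$, condition (3.1) therefore holds with the stated $B$ once $\lambda$ is large.

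It remains to check that the set in the corollary is relatively compact. A sequence leaving all compact sets has a subsequence on which either $A\to\infty$ or some $\alpha_l\to0$. In the first case the variance of $R$ vanishes. In the second, $E\{R_l(1-R_l)\}\le\alpha_l\to0$. Along a further subsequence, the mass concentrates near a closed null subset of the simplex. The total variation distance from $\mathrm{Dir}(\alpha^0)$ then tends to one. ∎

## E Proof of Theorem 3

Fix $0<\eta<\min(\alpha_2^0,\alpha_3^0)/4$. We show that, for large $\lambda$, the following hold throughout the box:
$$
\begin{aligned}
G_1(\alpha)&<0&&\text{if }\alpha_3\le\alpha_3^0+2\eta,\\
G_3(\alpha)&>0&&\text{if }\alpha_3\le\alpha_3^0-\eta,\\
G_3(\alpha)&<0&&\text{if }\alpha_3\ge\alpha_3^0+\eta.
\end{aligned}\tag{E.1}
$$
In Steps 1–3, limits are as $\lambda\to\infty$, and constants are uniform over $\lambda$, the box and the observations. By (D.4),
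$$
q_0\asymp Q\lambda^{-\alpha_2^0-\alpha_3^0},\qquad q_1\asymp Q\lambda^{-\alpha_3^0},\qquad q_2\sim Q.
$$

**Step 1: the first two signs.** By (B.5), $\Pi_\alpha\mathcal E\le C\lambda^2$, and hence $E\Lambda\le C\lambda$ in stationarity. For every surviving tooth, (B.1) and (B.2) give
$$
\Pi_\alpha(1-r\ge c/\lambda)\ge\tfrac12,\qquad\Pi_\alpha|\log(1-r)|\le C\log\lambda.\tag{E.2}
$$

Let $V\sim\mathrm{Beta}(\alpha_1+\alpha_2,\alpha_3)$, and let $\psi$ be either $\log V$ or $\log(1-V)$. Then
$$
E(\psi\mid V\le r)-E\psi=P(V>r)\{E(\psi\mid V\le r)-E(\psi\mid V>r)\}.
$$
The expression in braces has absolute value at least $c$. Indeed, its two terms lie on opposite sides of $E\psi$, and one of the two truncations is at least as severe as truncation at the median. It follows that
$$
-G_1^2\ge c(1-r)^{\alpha_3},\qquad c(1-r)^{\alpha_3}\le G_3^2\le C(1-r)^{\alpha_3}\{1+|\log(1-r)|\}.\tag{E.3}
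$$

Using (B.1), (B.3), (E.2) and (E.3), we obtain
$$
G_1(\alpha)\le Cq_0-cQ\lambda^{-\alpha_3},\qquad G_3(\alpha)\ge cQ\lambda^{-\alpha_3}-C(q_0+q_1)\log\lambda.
$$
These prove the first two lines of (E.1).

**Step 2: contributions that are negligible in the third sign.** Suppose $\alpha_3\ge\alpha_3^0+\eta$. Recall that every $G_3^k$ is bounded above.

Let $v_*=\max_j\operatorname{Var}(Zb)_j+\max_hs_h^2$. Then $Q\ge\exp\{-\lambda^2/(2v_*)-C\lambda\}$. Given the labels, the average of two distinct log times has variance at most $v_*-\max_hs_h^2/2$. Subjects with two or more surviving teeth therefore have probability $O(e^{-c\lambda^2}Q)=o(q_1)$. Their contribution to $G_3$ is at most $o(q_1)$.

Now consider a subject whose only surviving tooth is $j$. If that tooth is in state 0, it contributes nonpositively, since $G_3^0\le0$.

If it is in state 2, the subject's chain is an exact Gibbs sampler. Thus $\Pi_\alpha$ is the conditional law given the state pattern under $(\alpha,\zeta^0)$. Condition on the covariates and inspection times, and let $A_j$ be the event that only tooth $j$ survives. The pattern has probability at most $P(A_j)$ under $\alpha^0$, and at least $cP(A_j,D_j\le1)$ under $\alpha$.

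If $P(A_j)\ge2P(D_j>1)$, the ratio of these probabilities is bounded. By (E.3) and (D.3), the contribution is then at most
$$
CE\bigl(D_j^{\alpha_3-\eta/2};D_j>0\bigr)\le C\lambda^{-\alpha_3^0-\eta/2}P(D_j>0).
$$
Otherwise, it is at most $CP(D_j>1)\le Ce^{-c\lambda}P(D_j>0)$. After summing over $j$ and integrating over the design, both bounds are $o(q_1)$.

**Step 3: a single survivor in state 1.** We claim that $r_j\to1$ in probability under $\Pi_\alpha$. Use the notation in the proof of Lemma B.4. In stationarity, (B.7), (B.9) and $\Pi_\alpha\mathcal E\le C\lambda^2$ yield
$$
\Pi_\alpha\mathcal E\le\Pi_\alpha\mathcal E-cE|\nabla_b|^2+C\lambda.
$$
Hence $|\nabla_b|=O_P(\sqrt\lambda)$. Also $\bar y_j\ge\lambda-C$, so $\bar{\mathcal E}\ge c\lambda^2$.

In (B.8), choose $y_l^\circ=0$ for each lost tooth, which is admissible for large $\lambda$. Choose $y_j^\circ$ to be the lower endpoint of its interval, so that $y_j^\circ=\lambda+O_P(1)$. With probability tending to one,
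$$
(y_j^\circ-\phi_{z_j'})(\nabla_y)_j\ge2\bar{\mathcal E}-C\bar{\mathcal E}^{1/2}(1+|\nabla_b|)\ge c\lambda^2.
$$
Thus $(\nabla_y)_j\ge c\lambda$. The untruncated normal mean therefore lies at least $c\lambda$ below the lower endpoint. The draw exceeds that endpoint by $O_P(1/\lambda)$, which means that $r_j'=V_2+o_P(1)$.

All these ratios lie in $(0,1)$, and stationarity gives $Er_j'=Er_j$. Hence $E(V_2-r_j)\to0$.

On the other hand, the untruncated $U$ satisfies $P(1-U\le s)\asymp s^{\alpha_3}$ for $0<s\le1$. The sequential step therefore gives $1-V_2\le(1-r_j)/2$ with conditional probability at least $c$. Since $V_2>r_j$ always,
$$
E(V_2-r_j)\ge cE(1-r_j).
$$
This proves the claim.

In state 1 we have $R_3<1-r$, so $G_3^1\le C+\log(1-r)$. Its stationary mean for these subjects is consequently at most $-1$ for large $\lambda$. By Step 2, they account for a fraction $q_1(1-o(1))$ of teeth in state 1, measured among all teeth. Thus $G_3(\alpha)\le-q_1+o(q_1)<0$, which completes (E.1).

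**Step 4: the run.** Fix a large $\lambda$ and let $n\to\infty$. Since $G$ is continuous, each inequality in (E.1) has a positive margin on its compact region. By Lemma B.5, the same signs hold for $\widehat G_{\mathbf t}$ with probability tending to one.

In (B.10), take a nondecreasing function $f$ of $\alpha_3$ whose derivative is zero below $\alpha_3^0+\eta$ and one on the part of the box above $\alpha_3^0+2\eta$. Lemma B.6(ii) bounds the left side by
$$
-c\tau_nEf'(\alpha_3^{(\mathbf t)})+o(\tau_n).
$$
Hence $P(\alpha_3^{(\mathbf t)}>\alpha_3^0+2\eta)\to0$. The reflected argument gives $P(\alpha_3^{(\mathbf t)}<\alpha_3^0-2\eta)\to0$.

The first line of (E.1) now applies with probability tending to one. For any $\eta'>0$, repeat the argument with a nondecreasing function of $\alpha_1$ whose derivative is zero below $\delta+\eta'$ and one on the part of the box above $\delta+2\eta'$. This proves $\alpha_1^{(\mathbf t)}\to\delta$.

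Finally, Markov's inequality and the independence of $T$ and $V_1$ give
$$
P_{\alpha,\zeta^0}(TV_1>u)\le\frac{E(T)\,\alpha_1}{uA}.
$$
With probability tending to one, $A^{(\mathbf t)}\ge\alpha_3^{(\mathbf t)}\ge\alpha_3^0/2$. The left side is bounded by one, so averaging over the draws proves the bound on $\widehat p_0(u)$. ∎
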